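# The Price of Depth in Multi-Layer Network Utility Maximization

Claude

*Autonomous unpublished manuscript*

***Abstract*— Multi-layer network utility maximization (ML-NUM) shares a resource through gradient updates of prices and allocations on a tree with $L\ge3$ layers. We ask how much speed the layers cost under the best choice of step sizes and inner-loop schedules. We study sequential, unprojected updates with constant step sizes for the lowest prices, and demands whose slopes vary by a factor of at most $\kappa$. Let $q=(\kappa-1)/(\kappa+1)$. If the nodes of each layer are tuned alike, up to scaling by their size, the best worst-case rate per demand query is exactly $q^{1/(2L-3)}$ on every tree. Closed-form step sizes attain it without inner loops. Tuning the nodes differently can remove this dependence on depth. For every fixed tree, and demands differentiable at the optimal price, the best rate as $\kappa\to\infty$ is $q^{O/m+o(1)}$, where $O$ counts the lowest prices and $m$ counts all prices and allocations. It is approached by periodic positive step sizes. On branching trees $O/m>1/4$ at any depth, and in the same limit constant step sizes also achieve an exponent bounded below independently of depth.**

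***Index Terms*— Distributed computation, network resource allocation, primal-dual methods, lower bounds.**

## I. Introduction

This paper concerns the hierarchical resource sharing method of Karakoç, Scaglione, Nedić, and Reisslein [1]. Their ML-NUM algorithm places layers of intermediaries between the users and the controller of classical dual decomposition [2], [3]. Each intermediary adjusts a local price and a resource request by gradient steps. The intermediaries do not change the optimal allocation, but they add variables that have no curvature of their own. We ask what these variables cost when the algorithm is tuned as well as possible, and whether that cost is set by the number of layers or by the number of nodes.

In [1], each layer is shown to converge linearly when the layers below it have already converged. For finite inner loops that paper gives error bounds, and it leaves the rate open [1, Sec. IV-C]. The closest general results do not supply it. Alghunaim and Sayed [4] prove a global linear rate for the two-block primal-dual gradient method, using strong convexity in an entire block. In ML-NUM only the lowest prices have curvature. Nguyen, Wei, and Nghiem [5] remove the nested loops from ADMM on trees. Their linear rate needs a strongly convex cost at every level and is expressed through a semidefinite program. Wang and Chizat [6] analyze games with partial curvature locally. They express the rate under small curvature through the eigenvectors of the coupling, and relate it to the average curvature when these eigenvectors are random.

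We also draw on two ideas from control. Noise or fast rotation can move the growth rate of a linear system toward its trace divided by its dimension [7], [8], and periodic stiffness can suppress mechanical vibrations [9]. Mistuning identical agents can improve stability margins [10], [11]. In our setting only the step sizes may be changed, and the curvature is unknown, nonlinear, and not necessarily small.

### A. Contributions

We consider sequential, unprojected ML-NUM with constant step sizes for the lowest prices, under the slope bounds of Sec. II. Time is counted in demand queries.

First, we solve the tuning problem exactly for layer-wise step sizes (Sec. III). On every tree and for every $\kappa$, the optimal rate over all inner-loop schedules is the $(2L-3)$-th root of the two-layer rate $q$.

Second, we allow arbitrary node-dependent and time-dependent step sizes for the other variables (Sec. IV-B). For every fixed tree, and demands differentiable at the optimum, the optimal exponent of $q$ tends to $O/m$ as $\kappa\to\infty$. In this limit the cost is determined by counting variables.

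Third, in the same limit, we construct constant step sizes with exponent $1/40$ on every branching tree (Sec. IV-C). When siblings have equal weights, the exponent approaches the ceiling $1/2$ as the branching grows, uniformly in the depth. Thus identical nodes can do much better with different step sizes than with any common ones. Sec. V gives examples.

## II. Problem Formulation

The users' utilities are to be maximized under a resource constraint:
$$\max_{x_s\in\mathcal I_s}\ \sum_s U_s(x_s)\quad\text{s.t.}\quad\sum_s x_s\le R.$$
The users form layer 1. Layers $2,\dots,L$, with $L\ge3$, form a rooted tree with node set $\mathcal V$ and parent map $\pi$. Its leaves are the $O$ nodes of layer 2, called *operators*. At price $\lambda$, the users of operator $o$ demand $D_o(\lambda)=\sum_s\arg\max_{x\in\mathcal I_s}\{U_s(x)-\lambda x\}$.

Every node $v$ holds a price $\lambda_v$. Every non-root node holds an allocation $y_v$, and $y_{\rm root}=R$. The ML-NUM updates are
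$$\lambda_v\leftarrow\lambda_v+\gamma_v\Big(\sum_{v':\pi(v')=v}y_{v'}-y_v\Big),\qquad y_v\leftarrow y_v+\gamma_v'\big(\lambda_v-\lambda_{\pi(v)}\big).\tag{1}$$
At an operator, the sum is replaced by $D_o(\lambda_o)$.

There are $m=2|\mathcal V|-1$ variables, which we group into $n=2L-3$ *blocks*. Block $2i+1$ contains the prices at distance $i$ from the root, and block $2i$ contains the allocations at that distance. Block $n$ consists of the operators' prices.

We fix weights $W_o>0$ and $q\in(0,1)$, put $\kappa=(1+q)/(1-q)$, and assume the following.

**a.1)** All difference quotients of $-D_o$ on $\mathbb R$ lie in $[(1-q)W_o,(1+q)W_o]$.

The updates then have a unique equilibrium. In it, all prices equal the solution $\lambda^*$ of $\sum_oD_o(\lambda^*)=R$, and $y_v^*$ is the total demand below $v$.

**a.2)** Each $D_o$ is differentiable at $\lambda^*$.

Assumption **a.1** is the curvature bound of [1, Eq. (77)], which is stated there on a price interval containing $\lambda^*$. An operator can continue $D_o$ affinely outside that interval without moving the equilibrium. We do so and omit the projections. Assumption **a.2** is needed only for Theorem 3. We write $W_v$ for the total weight of the operators in the subtree of $v$.

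A *tick* consists of one price update by every operator, followed by a finite list of other updates from (1). It thus contains one demand query. Each update reads the latest values, as in [1, Algorithm 1]. A *design* prescribes the lists and step sizes in advance, knowing only the tree, the weights, and $q$. The operators' price steps $\gamma_o$ are constant. All other steps may be arbitrary real numbers that vary in time. This includes nested loops of any lengths.

A design is *single-loop* if every tick updates blocks $n,n-1,\dots,1$ once, in this order. It is *proportional* if it always updates a whole block, with $\gamma_v=g/W_v$ or $\gamma'_v=gW_v$ for a factor $g$ common to the block. On a regular tree with equal weights, this means that the nodes of a layer use equal steps.

Let $e(t)$ be the deviation from equilibrium after $t$ ticks. The *rate* of a design is
$$r=\sup\ \limsup_{t\to\infty}|e(t)|^{1/t},$$
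where the supremum is over all initial states and all instances satisfying **a.1**–**a.2**.

## III. Proportional Designs and Their Exact Rate

### A. A Single-Loop Algorithm and Its Convergence

Define factors for the blocks by
$$\rho=q^{1/n},\qquad g_n=1,\qquad g_jg_{j+1}=1-\rho^{2j}\quad(1\le j<n).\tag{2}$$
If variable $i$ lies in block $j(i)$ and has step size $\gamma_{(i)}$, set
$$\|e\|^2=\sum_i\rho^{2j(i)}e_i^2/\gamma_{(i)}.\tag{3}$$

**Theorem 1:** Under **a.1**, the proportional single-loop design (2) satisfies
$$\|e(t+1)\|\le q^{1/(2L-3)}\|e(t)\|\quad\text{for all }t.$$

*Proof:* Let $u_j$ collect the entries $\lambda_v-\lambda^*$ of block $j$ when $j$ is odd, and the entries $(y_v^*-y_v)/W_v$ when $j$ is even. Give each block the inner product $\sum_vW_va_vb_v$, with norm $|\cdot|$.

For odd $j$, let $K_j$ copy each node's entry to its children. For even $j$, let $K_j$ be the identity. Each $K_j$ is an isometry, and for odd $j$ its adjoint takes weighted averages over children. A tick is
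$$a_j=u_j-g_jK_j^*u_{j+1}^+,\qquad u_{j+1}^+=a_{j+1}+g_{j+1}K_ju_j\qquad(1\le j<n),$$
with $u_1^+=a_1$. Here $a_n$ has entries $\lambda_o-\lambda^*+(D_o(\lambda_o)-D_o(\lambda^*))/W_o$. By **a.1**, $|a_n|\le\rho^n|u_n|$.

By (2), $a_j=\rho^{2j}u_j-g_jK_j^*a_{j+1}$. When we expand the squares below, the cross terms cancel:
$$\begin{aligned}\frac{\rho^{2j}|u_{j+1}^+|^2}{g_{j+1}}+\frac{|a_j|^2}{g_j}&=\frac{\rho^{2j}|a_{j+1}|^2+(1-\rho^{2j})|K_j^*a_{j+1}|^2}{g_{j+1}}+\frac{\rho^{2j}|u_j|^2}{g_j}\\&\le\frac{|a_{j+1}|^2}{g_{j+1}}+\frac{\rho^{2j}|u_j|^2}{g_j}.\end{aligned}$$
Sum over $j<n$, and use $a_1=u_1^+$ and the bound on $a_n$. This gives
$$\sum_{j=1}^n\rho^{2j-2}|u_j^+|^2/g_j\le\sum_{j=1}^n\rho^{2j}|u_j|^2/g_j,$$
which is the claim. ∎

The cancellation between two blocks is familiar from [4]. The choice (2) makes it telescope through all the blocks.

Since the norm (3) is diagonal, Theorem 1 still holds if each tick ends by clipping the variables to intervals that contain the equilibrium. Ticks can also be pipelined, because each update waits only for its two neighboring blocks.

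**Corollary 1:** Suppose the instance changes every $k$ ticks, always satisfying **a.1**, and consecutive equilibria differ by at most $H$ in the norm (3). Under (2), the errors at the ends of these slots have limit superior at most $H\rho^k/(1-\rho^k)$.

*Proof:* Consecutive errors satisfy $\|e'\|\le\rho^k(\|e\|+H)$. ∎

This is the bound of [1, Lemma 3] for the whole hierarchy, with no gradient-error term.

### B. Lower Bounds for All Schedules

**Theorem 2:** Every design has $r\ge q^{O/m}$. Every proportional design has $r\ge q^{1/(2L-3)}$.

*Proof:* Take affine demands with slopes $-d_o$, as produced by quadratic utilities. Then $e(t)=M_te(0)$ for a matrix $M_t$. The price update of operator $o$ has determinant $1-\gamma_od_o$. Every other update adds to one variable a combination of the others, so it has determinant 1. Moreover,
$$\max_{d_o=(1\pm q)W_o}|1-\gamma_od_o|=|1-\gamma_oW_o|+q|\gamma_oW_o|\ge q.$$
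The maximizing slopes give $|\det M_t|\ge q^{Ot}$. The operator norm of $M_t$ is therefore at least $q^{Ot/m}$. Some coordinate vector $e(0)$ then has $\limsup|e(t)|^{1/t}\ge q^{O/m}$.

In a proportional design, the same sign can be chosen for all operators. Consider the errors for which every vector $u_j$ in the proof of Theorem 1 is constant. They form an $n$-dimensional subspace that is invariant under all block updates. On it, the update of block $n$ has determinant of modulus at least $q$, and the others have determinant 1. The same argument gives $r\ge q^{1/n}$. ∎

Hence (2) is an optimal proportional design. No choice of inner loops improves its rate.

## IV. Node-Dependent Designs

If every node above the operators has at least $b\ge2$ children, then $|\mathcal V|<Ob/(b-1)$, and so
$$\frac{b-1}{2b}<\frac Om<\frac12.$$
The two bounds of Theorem 2 are then far apart for large $L$. We show that the first is also asymptotically sharp.

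### A. The Hierarchy as a Weakly Damped Network

Choose *masses* $C_v>0$, with $C_o=W_o$ at the operators, and *stiffnesses* $w_v>0$ for the edges $(v,\pi(v))$. Fix $\delta\in(0,1/2)$ and put
$$c=1-\delta,\quad\varepsilon=1-q,\quad\eta=\varepsilon^{1/3},\qquad\gamma_v=\frac c{C_v},\quad\gamma'_v=\frac{\eta^2w_v}{c}.\tag{4}$$
From now on $u_i=e_i/\sqrt{\gamma_{(i)}}$, and $|\cdot|$ is the Euclidean norm. Write $u=(p,z)$ for the price and allocation parts, and define
$$(Bp)_v=\sqrt{w_v}\Big(\frac{p_v}{\sqrt{C_v}}-\frac{p_{\pi(v)}}{\sqrt{C_{\pi(v)}}}\Big),\qquad J(p,z)=(-B^\top z,Bp).$$
Split $J=N-N^\top$, where $N$ maps each block $j-1$ into block $j$. Let $P$ project onto block $n$, so that $NP=0$. A single-loop tick is
$$u^+-u=\eta(Nu-N^\top u^+)-\xi.\tag{5}$$
Here $\xi=P\xi$ has entries $\xi_o=\sqrt{\gamma_o}\,(D_o(\lambda^*)-D_o(\lambda_o))$. As a function of $p_o$, each $\xi_o$ vanishes at 0 and has slopes in $[c\varepsilon,2c]$.

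Taking the inner product of (5) with $u^++u$ gives the energy identity
$$E(u^+)-E(u)=-\langle\xi,u^++u\rangle,\qquad E(u):=|u|^2+\eta\langle Nu,u\rangle.\tag{6}$$

The next lemma is a global, nonlinear counterpart of the perturbation formula in [6, Prop. 3.1]. We write $\psi_o$ for the coordinate of $\psi$ at the price of operator $o$.

**Lemma 1:** Fix $a_o\ge0$ and $\vartheta>0$ such that $\sum_oa_o|\psi_o|^2\ge\vartheta$ for every complex unit eigenvector $\psi$ of $J$. For small $\varepsilon$, uniformly over instances in which each $\xi_o$ has slopes in $[\varepsilon a_o,2c]$,
$$|u(t)|\le2\big(1-\vartheta\varepsilon+\mathcal O(\varepsilon^{4/3})\big)^t|u(0)|.$$

*Proof:* See Appendix A. ∎

For a node set $\mathcal X$, let $C(\mathcal X)$ be its total mass, and let $f(\mathcal X)$ be the fraction of that mass carried by operators. The kernel of $J$ is spanned by a unit vector $\psi^0\propto(\sqrt C,0)$, and $|P\psi^0|^2=f(\mathcal V)$.

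If $(p,z)$ is an eigenvector of $J$ with eigenvalue $i\omega\ne0$, then $B^\top Bp=\omega^2p$ and $z=Bp/(i\omega)$. In particular,
$$|z|=|p|.\tag{7}$$
A *mode* of a connected set $\mathcal X$ is a real eigenvector of $B_{\mathcal X}^\top B_{\mathcal X}$ with positive eigenvalue, where $B_{\mathcal X}$ uses only the nodes and edges of $\mathcal X$. We will choose the stiffnesses one edge at a time.

**Lemma 2:** Join disjoint connected sets $\mathcal X,\mathcal Y$ by an edge whose stiffness tends to 0. Every limit $p$ of unit modes of $\mathcal X\cup\mathcal Y$ has one of two forms.

a) Its restriction to each of $\mathcal X,\mathcal Y$ is zero or a mode.

b) It is proportional to $\sqrt C$ on each of them, and $|p_{\mathcal X}|^2=C(\mathcal Y)/C(\mathcal X\cup\mathcal Y)$. In this case
$$|Pp|^2=\frac{f(\mathcal X)C(\mathcal Y)+f(\mathcal Y)C(\mathcal X)}{C(\mathcal X)+C(\mathcal Y)}.\tag{8}$$

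*Proof:* The limit is an eigenvector of $B_{\mathcal X}^\top B_{\mathcal X}\oplus B_{\mathcal Y}^\top B_{\mathcal Y}$ that is orthogonal to $\sqrt C$. A positive eigenvalue gives a). The eigenvalue zero, together with the orthogonality, gives b). ∎

### B. The Optimal Exponent on Every Tree

The mean of $|P\psi|^2$ over an orthonormal eigenbasis of $J$ is $O/m$. With constant steps, Lemma 1 sees only the minimum. To obtain the mean, we periodically permute the modes by changing the step sizes.

Call a positive diagonal matrix $\Lambda$ *admissible* if it equals the identity on block $n$. Multiplying the steps (4) by its entries replaces $\eta$ by $\eta\Lambda$ in (5), and leaves the operators' price steps unchanged.

**Lemma 3:** Every real matrix $\Phi$ with $\Phi\psi^0=\psi^0$ and $\Phi^\top J\Phi=J$ is a finite product of matrices $\exp(t_i\Lambda_iJ)$ with $t_i>0$ and $\Lambda_i$ admissible.

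*Proof:* See Appendix B. ∎

**Theorem 3:** Fix a tree, its weights, and $\theta<O/m$. For every $q$ sufficiently close to 1, there is a single-loop design with periodic positive step sizes whose rate under **a.1**–**a.2** is at most $q^\theta$. Consequently, the infimum $r^*(q)$ of the rates of all designs satisfies
$$\lim_{q\to1}\frac{\log r^*(q)}{\log q}=\frac{O}{2|\mathcal V|-1}.$$

*Proof:* The design is constructed in Appendix C. The limit then follows from Theorem 2. ∎

### C. Constant Step Sizes

Time variation is not needed to remove the dependence on depth.

**Theorem 4:** Fix a weighted tree in which every node above the operators has at least $b\ge2$ children. For every $q$ sufficiently close to 1, there is a single-loop design with constant positive step sizes and rate at most $q^\theta$, even without **a.2**, where:

a) $\theta=1/40$ for arbitrary weights;

b) $\theta=1/2-\mathcal O(b^{-1/4})$, with an absolute implied constant, if $b\ge4$ and siblings have equal weights.

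*Proof:* See Appendix D. ∎

By Theorem 2, no design on any tree with $L\ge3$ reaches the exponent $1/2$.

## V. Examples

For $L=3$, the optimal proportional steps are
$$\gamma_o=\frac1{W_o},\qquad\gamma'_o=(1-q^{4/3})W_o,\qquad\gamma_{\rm root}=\frac1{(1+q^{2/3})W_{\rm root}},$$
and the rate is $q^{1/3}$.

The experiments of [1] use three layers and four operators. Give the operators unit weights and the root mass $5.5$, and join the operators to the root one at a time. Every value of (8) is at least $11/13$, and $f(\mathcal V)=8/19$. By the first step of Appendix D, constant steps reach the exponent $0.42$ for large $\kappa$. The optimal proportional exponent is $1/3$, and the limiting optimum over all designs is $4/9$.

For five layers with ten children per node above the operators, the proportional exponent is $1/7$. The limiting optimum is $1000/2221\approx0.45$.

## VI. Conclusion

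With proportional tuning, ML-NUM needs exactly $2L-3$ demand queries, in the worst case and in the long run, to match one two-layer iteration. With arbitrary tuning, under **a.2** and as $\kappa\to\infty$, the factor is $(2|\mathcal V|-1)/O$. This is below 4 on every branching tree.

Theorems 3 and 4 are asymptotic for a fixed tree. We have not bounded how large $\kappa$ must be, and their step sizes require knowledge of the whole tree. The exact exponent for constant node-dependent steps remains open. Our lower bounds count demand queries rather than link latency. They do not cover momentum, simultaneous updates of neighboring blocks, or varying price steps at the operators.

## Appendix

### A. Proof of Lemma 1

We add to $E$ a potential term of Lur'e–Popov type and a small correction of the kind used in hypocoercivity [12]. Below, $\Delta$ denotes the change over one tick. Implied constants do not depend on $\varepsilon$ or on the instance.

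*The potential term.* Let $F(u)=\sum_o\int_0^{p_o}\xi_o$. This function is convex and has the 2-Lipschitz gradient $\xi$. Hence
$$|\xi|^2/4\le F\le\min\{\langle\xi,u\rangle,|u|^2\}.$$
Put $s=\eta PNu$, so that $P(u^+-u)=s-\xi$. The standard inequality for smooth convex functions gives
$$\Delta F\le\langle\xi^+,s-\xi\rangle-\tfrac14|\xi^+-\xi|^2=\langle\xi^+,s\rangle-\tfrac14|\xi^++\xi|^2\le\langle\xi^+,s\rangle.$$
By (6), $\Delta E=-2\langle\xi,u\rangle+|\xi|^2-\langle\xi,s\rangle$. Since $N\xi=0$, (5) gives $|s^+-s|=\mathcal O(\eta^2)|u|$. Thus $Q_0=E+F-\langle\xi,s\rangle-\frac\delta2|\xi|^2$ satisfies
$$\begin{aligned}\Delta Q_0&\le-2\langle\xi,u\rangle+(1+\tfrac\delta2)|\xi|^2+\langle\xi^+,s-s^+\rangle-\tfrac\delta2|\xi^+|^2\\&\le-2\langle\xi,u\rangle+(1+\tfrac\delta2)|\xi|^2+\mathcal O(\eta^4)|u|^2.\end{aligned}\tag{9}$$

*The correction.* Let $A$ be diagonal, with entries $a_o$ on block $n$ and zero elsewhere. Let $\Pi_\omega$ be the spectral projection of $J$ for the eigenvalue $i\omega$. Define
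$$\bar A=\sum_\omega\Pi_\omega A\Pi_\omega,\qquad X=\sum_{\omega\ne\omega'}\frac{\Pi_\omega A\Pi_{\omega'}}{i(\omega'-\omega)}.$$
Both matrices are real and symmetric. They satisfy $\bar A\succeq\vartheta I$ and $XJ-JX=A-\bar A$.

By (5), $u^+=u+\eta Ju+\mathcal O(|\xi|+\eta^2|u|)$. Using $\eta^3=\varepsilon$, we obtain
$$\begin{aligned}2\eta^2\Delta\langle u,Xu\rangle&=2\varepsilon\langle u,(A-\bar A)u\rangle+\mathcal O(\eta^2|\xi||u|+\eta^4|u|^2)\\&\le2\varepsilon\langle u,Au\rangle-2\vartheta\varepsilon|u|^2+\tfrac\delta2|\xi|^2+\mathcal O(\eta^4)|u|^2.\end{aligned}\tag{10}$$

*Combining the two.* Let $Q=Q_0+2\eta^2\langle u,Xu\rangle$. Write $\xi_o=d_op_o$ with $d_o\in[\varepsilon a_o,2c]$. From (9), (10), and $F\le\langle\xi,u\rangle$,
$$\Delta Q+2\vartheta\varepsilon(F+|u|^2)\le-\sum_o\big[d_o(2-2\vartheta\varepsilon-(1+\delta)d_o)-2\varepsilon a_o\big]p_o^2+\mathcal O(\eta^4)|u|^2.$$
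The bracket is concave in $d_o$. It is $\mathcal O(\varepsilon^2)$ at $d_o=\varepsilon a_o$, and it is $4c\delta^2-\mathcal O(\varepsilon)$ at $d_o=2c$. So the right side is at most $\mathcal O(\eta^4)|u|^2$.

The bounds on $F$ give
$$(1-\mathcal O(\eta))|u|^2\le Q\le F+(1+\mathcal O(\eta))|u|^2\le(2+\mathcal O(\eta))|u|^2.$$
Therefore $Q^+\le(1-2\vartheta\varepsilon+\mathcal O(\eta^4))Q$, and the lemma follows. ∎

### B. Proof of Lemma 3

Write $m=2\nu+1$, and let $G$ be the group of all matrices $\Phi$ in the statement. In the splitting $\mathbb R\psi^0\oplus(\psi^0)^\perp$, they have the form $\left(\begin{smallmatrix}1&*\\0&\Sigma\end{smallmatrix}\right)$ with $\Sigma$ symplectic for $J$. So $G$ is connected and has dimension $2\nu^2+3\nu$.

The matrices $SJ$ with $S$ symmetric lie in the Lie algebra of $G$. They form a space of dimension $m(m+1)/2-1=2\nu^2+3\nu$, so they are the whole algebra. Their brackets are
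$$[SJ,S'J]=\{S,S'\}J,\qquad\{S,S'\}=SJS'-S'JS.$$

We claim that the admissible matrices generate all symmetric matrices under $\{\cdot,\cdot\}$. Their span contains $P$, and it contains $xx^\top$ for every coordinate vector $x$ outside block $n$. Now let $x$ and $y$ be the coordinate vectors of one operator's price and allocation, and put $\alpha=y^\top Jx\ne0$. Then
$$\{yy^\top,P\}=\alpha(xy^\top+yx^\top),\qquad\{xy^\top+yx^\top,P\}=2\alpha\,xx^\top.$$
So all diagonal matrices are generated.

Suppose all symmetric matrices on a coordinate subspace $\mathcal U$ are generated. Let $x\notin\mathcal U$ be a coordinate vector that $J$ couples to $\mathcal U$. For $a\in\mathcal U$,
$$\{aa^\top,xx^\top\}=(a^\top Jx)(ax^\top+xa^\top).$$
The vectors $a$ with $a^\top Jx\ne0$ span $\mathcal U$, so $x$ can be added to $\mathcal U$. The coupling graph is connected, and the claim follows.

Let $\mathcal S\subseteq G$ be the semigroup of products in the statement. We use the accessibility theorem [13]: if a family of matrices generates the Lie algebra of a Lie group, then the finite products of their exponentials with positive times have nonempty interior in that group. Thus $\mathcal S$ has interior points. The group it generates is then open, and hence equals $G$.

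Each $\Lambda J$ is similar to the skew-symmetric matrix $\Lambda^{1/2}J\Lambda^{1/2}$. By recurrence, $\exp(-t\Lambda J)$ is a limit of matrices $\exp(t'\Lambda J)$ with $t'>0$. Therefore $\mathcal S$ is dense in $G$. For any $\Phi\in G$, the open set $\Phi(\operatorname{int}\mathcal S)^{-1}$ meets $\mathcal S$, so $\Phi\in\mathcal S$. ∎

### C. Proof of Theorem 3

Put $\theta^*=O/m<1/2$, and choose $\delta$ so that $c\theta^*>\theta$.

*1) The network.* Choose the masses above the operators so that $f(\mathcal V)=\theta^*$.

We choose stiffnesses for which no mode has a zero coordinate, by attaching one node $v$ at a time to a connected set $\mathcal X$. If $\mathcal X$ has this property and the new edge is soft enough, Lemma 2 shows that no mode of $\mathcal X\cup\{v\}$ vanishes anywhere on $\mathcal X$. No mode vanishes at $v$ either, since the eigenvalue equation at $v$ would then force a zero at its neighbor.

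A multiple eigenvalue would have an eigenvector with a zero coordinate. So $J$ has simple eigenvalues $0,\pm i\omega_1,\dots,\pm i\omega_\nu$. Let $\psi^k$ be a unit eigenvector for $i\omega_k$, and let $\vartheta_{\min}\in(0,1]$ be the least value of $|\psi^k_o|^2$ over all operators $o$ and $0\le k\le\nu$. Since $\operatorname{tr}P=O$,
$$|P\psi^0|^2=\theta^*,\qquad\sum_{k=1}^\nu|P\psi^k|^2=\frac{O-\theta^*}2=\nu\theta^*.\tag{11}$$

*2) The design.* Let $\mathcal P_k$ be the real invariant plane of $\psi^k$. Give it an orthonormal basis $x_k,y_k$ with $x_k^\top Jy_k=\omega_k$. Let $\Phi$ fix $\psi^0$ and map $(x_k,y_k)$ to $\sqrt{\omega_k/\omega_{k+1}}\,(x_{k+1},y_{k+1})$, with $k$ taken cyclically in $\{1,\dots,\nu\}$. Then $\Phi^\top J\Phi=J$, so Lemma 3 provides pairs $(t_i,\Lambda_i)$.

One period has two phases. The *long phase* uses the steps (4) for $\lceil T/\varepsilon\rceil$ ticks. The *short phase* applies each $\Lambda_i$ in turn for $\lceil t_i/\eta\rceil$ ticks.

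Since $|u-\xi|\le|u|$, a tick increases $|u|$ by a factor of at most $1+\mathcal O(\eta)$. The short phase therefore increases it by at most a constant $\Gamma$ that is independent of $T$, $\varepsilon$, and the instance. Fix $T$ so that
$$2\Gamma e^{-c\vartheta_{\min}T/2}\le1/2.\tag{12}$$
Apply Lemma 1 with all $a_o=c$ and $\vartheta=c\vartheta_{\min}$. For small $\varepsilon$, each period at least halves $|u|$. The design thus converges from every initial state.

*3) The rate.* By **a.2**, the period map is differentiable at 0. Its derivative $M$ is the period matrix of a linear instance $\xi_o=d_op_o$ with $d_o\in[c\varepsilon,2c]$. As the iterates converge to 0, their asymptotic factor per period is at most the spectral radius $\operatorname{spr}M$. A period lasts $(1+o(1))T/\varepsilon$ ticks, and the growth within it is bounded. It therefore suffices to prove
$$\limsup_{\varepsilon\to0}\ \sup_d\ \operatorname{spr}M\le e^{-c\theta^*T}.\tag{13}$$
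Take any sequence $\varepsilon\to0$ with slopes $d$. After passing to a subsequence, one of two cases holds.

*Case 1: some fixed operator has $d_o\ge\varepsilon/\vartheta_{\min}$.* Apply Lemma 1 with $a_o=1/\vartheta_{\min}$ at this operator, zero at the others, and $\vartheta=1$. By (12), for small $\varepsilon$,
$$\operatorname{spr}M\le2\Gamma e^{-T+o(1)}\le e^{-T/2}\le e^{-c\theta^*T}.$$

*Case 2: $d_o/\varepsilon\to a_o\in[c,\infty)$ for all $o$.* Each tick has matrix $I+\eta\Lambda J+\mathcal O(\eta^2)$, so the matrix of the short phase tends to $\Phi$.

In the long phase $\Lambda=I$. Since $J$ has simple spectrum, the unit eigenvectors of the tick matrix can be chosen to converge to those of $J$, and its eigenvalues $\zeta_k$ tend to 1. Apply (6) to the real and imaginary parts of such an eigenvector $\psi$ and add the results:
$$(|\zeta_k|^2-1)(1+\mathcal O(\eta))=-(1+\operatorname{Re}\zeta_k)\sum_od_o|\psi_o|^2.$$
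Hence $|\zeta_k|=1-(\vartheta_k+o(1))\varepsilon$, where $\vartheta_k=\sum_oa_o|\psi^k_o|^2\ge c|P\psi^k|^2$.

Along a further subsequence, the matrix of the long phase tends to a matrix $Z$. It multiplies $\psi^0$ by $e^{-T\vartheta_0}$, and it acts on $\mathcal P_k$ as $e^{-T\vartheta_k}$ times a rotation. So $(\Phi Z)^\nu$ maps each $\mathcal P_k$ to itself and multiplies lengths there by $\exp(-T\sum_{j=1}^\nu\vartheta_j)$. The scale factors of $\Phi$ cancel around the cycle.

By (11), $\operatorname{spr}(\Phi Z)\le e^{-c\theta^*T}$. Since $M\to\Phi Z$ and the spectral radius is continuous, (13) follows. ∎

### D. Proof of Theorem 4

*1) Reduction.* Suppose we can choose masses, and assemble the tree from single nodes by successive joins, so that $f(\mathcal V)$ and all the values (8) are at least $\varphi_0$. Fix $\varphi<\varphi_0$.

By Lemma 2 and induction, we can take each new edge so soft that every unit mode has $|Pp|^2>\varphi$. By (7), every unit eigenvector of $J$ then has $|P\psi|^2\ge\varphi/2$. Lemma 1 applies with $a_o=c$ and $\vartheta=c\varphi/2$. Since $\delta$ and $\varphi$ are free, every exponent $\theta<\varphi_0/2$ is attained for $q$ close to 1.

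*2) Masses.* In case a), put $\ell=1$ and $\mu=1/5$. In case b), put $\ell=\lfloor\sqrt b\rfloor$ and $\mu=\sqrt\ell$.

Link each non-operator to a child of least weight. This partitions $\mathcal V$ into paths $v_0,\dots,v_H$, where $v_0$ is an operator and $v_h$ has height $h$. Along each path, let $\beta_{2k}=W_{v_k}$. Let $\beta_{2k-1}$ be the total weight of $\ell$ children of $v_k$, one of which is $v_{k-1}$. Set
$$C_{v_h}=\mu\beta_{h-1}\qquad(h\ge1).$$

Call the mass of the non-operators in a set its *overhead*. We need constants $\tau$ and $\sigma$ with two properties. Every full subtree must have overhead at most $\tau$ times its weight, and $\mu\sum_{i<h}\beta_i\le(\sigma-\tau)\beta_h$ must hold for all $h$. For the first property, note that the weights of the nodes of any one height in a subtree add up to the weight of the subtree.

In case a), $\beta_j=W_{v_{\lfloor j/2\rfloor}}$, and the weight at least doubles with each step up a path. We can take
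$$\tau=\mu\sum_{h\ge1}2^{\lfloor(h-1)/2\rfloor-h}=\frac{3\mu}2,\qquad\sigma=\tau+3\mu=0.9.$$

In case b), $\beta_{j+1}\ge\ell\beta_j$. Hence $C_{v_h}\le\mu\ell^{-h-1}W_{v_h}$ and $\sum_{i<h}\beta_i\le2\beta_h/\ell$. We can take $\tau=1/\mu$ and $\sigma=3/\mu$.

In both cases define
$$\varphi_0=\frac{\mu}{(1+\sigma)(1+\sigma+\mu)}.$$

*3) Order of the joins.* To assemble the subtree of the top node $v_H$ of a path, first assemble recursively all the side subtrees hanging from the path. Then start a cluster at $v_0$ and perform rounds $h=1,\dots,H$.

In round $h$, join $v_h$ to the cluster. Then join, one at a time, the side subtrees of $v_{\lceil h/2\rceil}$ that raise the cluster's operator mass from $\beta_{h-1}$ to $\beta_h$. At the end of round $h$, the overhead is at most $\sigma\beta_h$. After round $H$, join all the remaining side subtrees.

We bound (8) for each kind of join, with $\mathcal X$ the cluster.

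- *$\mathcal Y=\{v_h\}$.* Here $f(\mathcal X)\ge1/(1+\sigma)$, $C(\mathcal X)\le(1+\sigma)\beta_{h-1}$, and $C(\mathcal Y)=\mu\beta_{h-1}$. So (8) is at least $\varphi_0$.
- *A side subtree in round $h$, case a).* Both sets have $f\ge1/(1+\sigma+\mu)\ge\varphi_0$.
- *A side subtree in round $h$, case b).* Siblings have equal weights, so $\mathcal Y$ has weight at most $\beta_{h-1}$. Thus $f(\mathcal Y)\ge1/(1+\sigma)$, $C(\mathcal Y)\le(1+\sigma)\beta_{h-1}$, and $C(\mathcal X)\ge\mu\beta_{h-1}$. So (8) is at least $\varphi_0$.
- *A side subtree after round $H$.* Both sets have $f\ge1/(1+\sigma)\ge\varphi_0$.

Finally, $f(\mathcal V)\ge1/(1+\tau)\ge\varphi_0$. In case a), $\varphi_0=0.2/3.99>1/20$. In case b), $\varphi_0=1-\mathcal O(1/\mu)=1-\mathcal O(b^{-1/4})$. ∎
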